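\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pac}{\mathcal{P}_c^{ac}(\mathbb{R}^d)}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\title{A short proof of the Duprez--Morancey--Rossi theorem\\ on approximate controllability with a localized vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a density transported by a bounded Lipschitz vector field, to which a Lipschitz control may be added inside a connected open set $\omega$. Duprez, Morancey and Rossi proved that one compactly supported probability density can be steered arbitrarily close to another in a fixed time, provided that the free trajectories leaving the first support, and those arriving at the second, all meet $\omega$.

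We give a short proof of this theorem. An explicit curve of densities joins the two data and solves the free equation outside $\omega$. The control is a flux divided by a mollification of this curve. Under the same assumptions, the argument gives approximation in $L^1$ as well as in Wasserstein distance, and it recovers their upper bound on the minimal time.
\end{abstract}

\section{Introduction}

A large crowd is often described by its density, which evolves according to a continuity equation. Signals or guides can change the velocity of the crowd, but usually only in a small region. This leads to control problems that are both localized and nonlinear, since the control multiplies the state. Such problems have been studied for alignment in the kinetic Cucker--Smale model \cite{PRT} and for the stabilization of nonlocal equations \cite{PR}. For agents that do not interact, the basic controllability theorem is due to Duprez, Morancey and Rossi \cite{DMR17,DMR19}. This article gives a simpler proof of it.

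Throughout, $d\geq1$, the set $\omega\subset\R^d$ is nonempty, open and connected, and $v:\R^d\to\R^d$ is bounded and Lipschitz, with flow $\Phi_t$. The system is
\begin{equation}\label{eq:sys}
\partial_t\mu+\nabla\cdot((v+u)\mu)=0\ \text{ in }\R^d\times\R^+,\qquad \mu(0)=\mu^0.
\end{equation}
The control $u$ belongs to the set $\U$ of vector fields on $\R^d\times\R^+$ that vanish outside $\omega$ and are bounded, measurable in time and Lipschitz in space, uniformly in time. We write $\Pac$ for the set of compactly supported, absolutely continuous probability measures, and identify such measures with their densities.

Fix $p\in[1,\infty)$ and let $W_p$ be the Wasserstein distance. System \eqref{eq:sys} is \emph{approximately controllable from $\mu^0$ to $\mu^1$ at time $T$} if $W_p(\mu(T),\mu^1)$ can be made arbitrarily small by the choice of $u\in\U$. In particular, $T$ may not depend on the accuracy.

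\begin{cond}[Geometrical condition, \cite{DMR17}]\label{cond}\
\begin{enumerate}
\item[(i)] Each $x\in\supp\mu^0$ satisfies $\Phi_t(x)\in\omega$ for some $t>0$.
\item[(ii)] Each $x\in\supp\mu^1$ satisfies $\Phi_{-t}(x)\in\omega$ for some $t>0$.
\end{enumerate}
\end{cond}

\begin{theorem}\label{th1}
Let $\mu^0,\mu^1\in\Pac$ satisfy Condition \ref{cond}. There is $T>0$ such that, for every $\varepsilon>0$, some control $u\in\U$ gives
\begin{equation}\label{eq:goal}
W_p(\mu(T),\mu^1)\leq\varepsilon\qquad\text{and}\qquad\|\mu(T)-\mu^1\|_{L^1}\leq\varepsilon.
\end{equation}
\end{theorem}

Without the $L^1$ estimate, this is \cite[Theorem 1]{DMR17} and \cite[Theorem 1.1]{DMR19}. The proof in \cite{DMR17}, expanded in \cite{DMR19}, is the only earlier one we know. It concatenates five controls. The first stops the mass in $\omega$. The second gathers it in a cube, using the gradient of a Fursikov--Imanuvilov weight. Two more do the same for the target, backward in time. The remaining one cuts both measures into cells of equal mass, trims the cells and moves one family onto the other.

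The proof below uses none of these constructions. It rests on two observations.
\begin{itemize}
\item Any curve of probability densities that solves the free equation, up to an integrable source located in $\omega$, can be followed approximately by System \eqref{eq:sys}. The error is measured in $L^1$, where the stability estimate does not depend on the control.
\item Such a curve from $\mu^0$ to $\mu^1$ can be written in one line, because a source may remove mass at one point of $\omega$ and restore it at another.
\end{itemize}

The same curve, with a different timing, bounds the minimal time. Define the entrance times
\[
t^0(x):=\inf\{t\geq0:\Phi_t(x)\in\omega\},\qquad t^1(x):=\inf\{t\geq0:\Phi_{-t}(x)\in\omega\}.
\]

\begin{theorem}\label{th2}
Let $\mu^0,\mu^1\in\Pac$ satisfy Condition \ref{cond}, and let $T^*\geq0$ be such that
\begin{equation}\label{eq:balance}
\mu^0(\{t^0\leq s\})+\mu^1(\{t^1\leq T^*-s\})\geq1\qquad\text{for all }s\in\R.
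\end{equation}
Then, for every $T>T^*$ and every $\varepsilon>0$, some control $u\in\U$ gives \eqref{eq:goal}.
\end{theorem}

Theorem \ref{th2} implies \cite[Theorem 2]{DMR17}. It also implies the upper bound \cite[Theorem 1.4(i)]{DMR20}, which was proved for bounded $\omega$ such that $\{x:d(x,\omega^c)>r\}$ is connected for all small $r$. Both implications are checked in Remark \ref{rmq:compare}. Lower bounds on the time are not considered here.

\begin{rmq}[Origin of the ideas]
Storing mass in $\omega$, finding a uniform entrance time by compactness, and balancing incoming against outgoing mass are ideas of \cite{DMR17}. Obtaining a velocity as a flux divided by a density is Moser's trick \cite{Moser}, and linearity in the flux is also the basis of \cite{BB}. Smoothing a continuity equation with a strictly positive kernel is taken from \cite[Section 8.1]{AGS}. The two lemmas of Section \ref{sec:prelim} are classical.

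In control theory, $L^1$ contraction is used in \cite{RZ} for neural transport equations, whose controls are not localized. Introducing an artificial control and then eliminating it is the principle of the fictitious control method, see for instance \cite{DLi}. Localized absorption along characteristics is used in \cite{KM} for stabilization, with the flux itself as the control. Our contribution is to combine these tools into a proof of the theorems above.
\end{rmq}

Section \ref{sec:prelim} contains the two lemmas, with proofs. Theorem \ref{th1} is proved in Section \ref{sec:th1} and Theorem \ref{th2} in Section \ref{sec:th2}. Section \ref{sec:ex} gives an example.

\section{The continuity equation and the $L^1$ distance}\label{sec:prelim}

We write $\|\cdot\|_1$ for the $L^1$ norm, on $\R^d$ or on $\R^d\times(0,T)$. A subscript $t$ denotes the value at time $t$. Gradients, divergences and convolutions act in space only. The push-forward of $\mu$ by a map $\gamma$ is $(\gamma\#\mu)(E):=\mu(\gamma^{-1}(E))$.

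Let $w$ be bounded, measurable in time and uniformly Lipschitz in space. Its flow $\Phi^w_t$ is bi-Lipschitz. For $\mu^0\in\Pac$, the unique weakly continuous solution of $\partial_t\mu+\nabla\cdot(w\mu)=0$ with $\mu(0)=\mu^0$ is $\mu(t)=\Phi^w_t\#\mu^0\in\Pac$, see \cite[Theorem 5.34]{V}.

For $\mu,\nu\in\Pac$, the quantity $W_p^p(\mu,\nu)$ is the infimum of $\int|x-y|^p\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. It equals the infimum over transport maps used in \cite{DMR17}, see \cite{Pra}. Leaving the common mass $\min(\mu,\nu)$ in place gives
\begin{equation}\label{eq:W}
W_p^p(\mu,\nu)\leq\operatorname{diam}(\supp\mu\cup\supp\nu)^p\,\|\mu-\nu\|_1.
\end{equation}

The first lemma compares a solution with an approximate solution. No Lipschitz constant appears in the estimate.

\begin{lemma}\label{lem:stab}
Let $w$ be continuous, bounded and uniformly Lipschitz in space on $\R^d\times[0,T]$. Let $\mu^0\in\Pac$ and $g\in W^{1,1}(\R^d\times(0,T))$. Then
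\[
\|g_T-\Phi^w_T\#\mu^0\|_1\leq\|g_0-\mu^0\|_1+\|\partial_tg+\nabla\cdot(wg)\|_1.
\]
\end{lemma}

\begin{proof}
Take $\psi\in C_c^\infty(\R^d)$ with $|\psi|\leq1$ and set $\phi_t:=\psi\circ\Phi^w_T\circ(\Phi^w_t)^{-1}$. The function $\phi$ is Lipschitz and compactly supported in $\R^d\times[0,T]$, and $|\phi|\leq1$. It is constant along the trajectories of $w$, so $\partial_t\phi+w\cdot\nabla\phi=0$ almost everywhere. Moreover $\int\psi\,d(\Phi_T^w\#\mu^0)=\int\phi_0\,\mu^0$. Integration by parts therefore gives
\[
\int\psi\,(g_T-\Phi^w_T\#\mu^0)=\int\phi_0\,(g_0-\mu^0)+\int_0^T\!\!\int\phi\,\big(\partial_tg+\nabla\cdot(wg)\big).
\]
Take the supremum over $\psi$.
\end{proof}

Let $G$ be the standard Gaussian density on $\R^d$ and $G_k(x):=k^dG(kx)$. The second lemma is the commutator lemma of Friedrichs \cite{Fr}, see also \cite[Lemma II.1]{DPL}.

\begin{lemma}\label{lem:comm}
The operators $R_kf:=\nabla\cdot\big(v\,(G_k*f)-G_k*(vf)\big)$ are bounded on $L^1(\R^d)$ uniformly in $k$, and $\|R_kf\|_1\to0$ as $k\to\infty$ for each $f\in L^1(\R^d)$.
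\end{lemma}

\begin{proof}
We have
\[
R_kf(x)=(\nabla\cdot v)(x)\,(G_k*f)(x)+\int(v(x)-v(y))\cdot\nabla G_k(x-y)\,f(y)\,dy,
\]
hence $\|R_kf\|_1\leq\operatorname{Lip}(v)\big(d+\int|z||\nabla G(z)|\,dz\big)\|f\|_1$. By density, it remains to prove the convergence for $f\in C_c^\infty(\R^d)$. In that case both $v\,(G_k*f)$ and $G_k*(vf)$ tend to $vf$ in $W^{1,1}(\R^d)$, since $v\in W^{1,\infty}$.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{sec:th1}

Propositions \ref{prop:follow} and \ref{prop:curve} make precise the two observations of the introduction. The theorem is deduced from them at the end of the section.

\begin{definition}
An \emph{$\omega$-curve} is a family $(\rho_t)_{t\in[0,T]}$ in $\Pac$, measurable in $(x,t)$, such that
\[
\partial_t\rho+\nabla\cdot(v\rho)=F
\]
for some $F\in L^1(\R^d\times(0,T))$ vanishing outside $\omega\times(0,T)$. The equation means that, for every bounded $\varphi\in C^1(\R^d)$ with bounded gradient, $t\mapsto\int\varphi\rho_t$ is absolutely continuous on $[0,T]$ and
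\begin{equation}\label{eq:weak}
\frac{d}{dt}\int\varphi\,\rho_t=\int(v\cdot\nabla\varphi)\,\rho_t+\int\varphi\,F_t\qquad\text{for a.e. }t.
\end{equation}
\end{definition}

\begin{prop}\label{prop:follow}
Let $\rho$ be an $\omega$-curve with $\rho_0=\mu^0$. There is a sequence of controls in $\U$ along which $\mu(T)\to\rho_T$ in $L^1$. If $\omega$ is bounded, the convergence also holds in $W_p$.
\end{prop}

\begin{proof}
Fix $\varepsilon>0$ and let $Q:=\omega\times(0,T)$.

\textbf{Step 1: the flux.} There is $m\in C_c^\infty(Q;\R^d)$ such that
\begin{equation}\label{eq:flux}
\|F+\nabla\cdot m\|_1<\varepsilon.
\end{equation}
Indeed, suppose that $h\in L^\infty(Q)$ satisfies $\int_Qh\,\nabla\cdot m=0$ for all $m\in C_c^\infty(Q;\R^d)$. Then $\nabla h=0$ in the sense of distributions. As $\omega$ is connected, $h$ is a function of $t$ alone. Taking $\varphi=1$ in \eqref{eq:weak} gives $\int_\omega F_t=0$ for a.e.\ $t$, so $\int_QhF=0$. By the Hahn--Banach theorem, $F$ lies in the $L^1(Q)$ closure of the space of these divergences.

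\textbf{Step 2: the control.} Set
\begin{equation}\label{eq:control}
\rho^k:=G_k*\rho,\qquad u_k:=\frac{m}{\rho^k}.
\end{equation}
By \eqref{eq:weak} with $\varphi=G_k(x-\cdot)$, the function $t\mapsto\rho_t^k(x)$ is absolutely continuous for each $x$, and
\[
\partial_t\rho^k=G_k*F-\nabla\cdot\big(G_k*(v\rho)\big).
\]
This derivative is integrable, and $\nabla\rho^k=\nabla G_k*\rho$ is integrable and bounded. Thus $\rho^k$ belongs to $W^{1,1}(\R^d\times(0,T))$ and is continuous. It is positive everywhere, hence bounded below by a positive constant on $\supp m$. So $u_k$ is continuous, has compact support in $Q$ and has a bounded spatial gradient. In particular $u_k\in\U$.

Since $u_k\rho^k=m$, we have
\[
\partial_t\rho^k+\nabla\cdot\big((v+u_k)\rho^k\big)=G_k*F+\nabla\cdot m+R_k\rho.
\]
By Lemma \ref{lem:stab}, the solution $\mu_k$ of \eqref{eq:sys} with control $u_k$ satisfies
\[
\|\mu_k(T)-\rho_T\|_1\leq\|\rho^k_T-\rho_T\|_1+\|\rho^k_0-\rho_0\|_1+\int_0^T\|R_k\rho_t\|_1\,dt+\|G_k*F+\nabla\cdot m\|_1.
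\]
Let $k\to\infty$. The first two terms tend to $0$. So does the third, by Lemma \ref{lem:comm} and dominated convergence. The last tends to the left side of \eqref{eq:flux}. Hence $\|\mu_k(T)-\rho_T\|_1<\varepsilon$ for large $k$.

Finally, suppose that $\omega$ and $\supp\mu^0$ lie in $\{|x|\leq r\}$. Outside this ball the velocity is $v$, so $\supp\mu(T)\subset\{|x|\leq r+T\|v\|_\infty\}$ for every control. Convergence in $W_p$ then follows from \eqref{eq:W}.
\end{proof}

We now build $\omega$-curves. Mass from $\mu^0$ is absorbed at a rate $\alpha$ while it crosses $\omega$. It is kept in a fixed profile $\sigma$, and is released at a rate $\beta$ on the free trajectories that end in $\mu^1$.

Precisely, call \emph{rates in $\omega$} two Borel functions $\alpha,\beta\geq0$ on $\R^d\times(0,T)$, each with time integral at most $1$ at every $x$, such that
\begin{equation}\label{eq:rates}
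\alpha_t(x)=0\ \text{ unless }\Phi_t(x)\in\omega,\qquad\beta_t(x)=0\ \text{ unless }\Phi_{t-T}(x)\in\omega.
\end{equation}
We write
\[
A_t:=\int_0^t\alpha_s\,ds,\qquad B_t:=\int_0^t\beta_s\,ds,\qquad a(t):=\int A_t\,\mu^0,\qquad b(t):=\int B_t\,\mu^1.
\]
Thus $a(t)$ is the mass absorbed up to time $t$, and $b(t)$ is the mass released.

\begin{prop}\label{prop:curve}
Let $\mu^0,\mu^1\in\Pac$, let $\sigma\in C_c^\infty(\omega)$ be a probability density, and let $\alpha,\beta$ be rates in $\omega$ with $b\leq a$ on $[0,T]$. Then
\begin{equation}\label{eq:curve}
\rho_t:=\Phi_t\#\big((1-A_t)\mu^0\big)+\big(a(t)-b(t)\big)\sigma+\Phi_{t-T}\#\big(B_t\mu^1\big)
\end{equation}
is an $\omega$-curve with $\rho_0=\mu^0$. If $b(T)=1$, then $\rho_T=\mu^1$.
\end{prop}

\begin{proof}
The push-forward of a density $f$ by $\Phi_t$ is $(f\circ\Phi_{-t})\,|\det\nabla\Phi_{-t}|$. Hence the three terms in \eqref{eq:curve} are nonnegative, compactly supported and measurable in $(x,t)$. Their masses $1-a$, $a-b$ and $b$ add up to $1$. Clearly $\rho_0=\mu^0$. If $b(T)=1$, the first two terms vanish at time $T$ and $B_T=1$ holds $\mu^1$-a.e., so $\rho_T=\mu^1$.

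For a test function $\varphi$,
\[
\int\varphi\,\rho_t=\int(1-A_t)\,(\varphi\circ\Phi_t)\,\mu^0+(a-b)\int\varphi\,\sigma+\int B_t\,(\varphi\circ\Phi_{t-T})\,\mu^1.
\]
The integrands are absolutely continuous in $t$, with derivatives integrable in $(x,t)$, so we may differentiate under the integrals. Using $\int(v\cdot\nabla\varphi)\,\sigma+\int\varphi\,\nabla\cdot(v\sigma)=0$, we obtain \eqref{eq:weak} with
\[
F_t=-\Phi_t\#(\alpha_t\mu^0)+(a'-b')\,\sigma+(a-b)\,\nabla\cdot(v\sigma)+\Phi_{t-T}\#(\beta_t\mu^1).
\]
Each term vanishes outside $\omega$, by \eqref{eq:rates} and the choice of $\sigma$. Finally $\|F\|_1\leq4+T\|\nabla\cdot(v\sigma)\|_1<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $z\in\omega$. For $n\geq1$, let $\omega_n$ be the connected component of $z$ in $\omega\cap\{|x-z|<n\}$. These bounded open sets increase to $\omega$, since $\omega$ is path connected. By Condition \ref{cond}, the open sets $\bigcup_{0<t<n}\Phi_{-t}(\omega_n)$ form an increasing cover of $\supp\mu^0$, and the open sets $\bigcup_{0<t<n}\Phi_{t}(\omega_n)$ form an increasing cover of $\supp\mu^1$. By compactness there is $n$ such that, with $T:=2n$, the open sets
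\[
I(x):=\{t\in(0,n):\Phi_t(x)\in\omega_n\},\qquad J(y):=\{t\in(n,T):\Phi_{t-T}(y)\in\omega_n\}
\]
are nonempty for all $x\in\supp\mu^0$ and $y\in\supp\mu^1$. For these $x$ and $y$ put
\begin{equation}\label{eq:uniform}
\alpha_t(x):=\frac{\one_{I(x)}(t)}{|I(x)|},\qquad\beta_t(y):=\frac{\one_{J(y)}(t)}{|J(y)|},
\end{equation}
where $|\cdot|$ is Lebesgue measure, and extend $\alpha,\beta$ by zero. They are Borel by Fubini's theorem, so they are rates in $\omega_n$. We have $b=0$ on $[0,n]$ and $a=1$ on $[n,T]$, hence $b\leq a$. Also $b(T)=1$. By Proposition \ref{prop:curve}, there is an $\omega_n$-curve from $\mu^0$ to $\mu^1$. Proposition \ref{prop:follow}, applied to the bounded set $\omega_n\subset\omega$, gives \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec:th2}

We now absorb the mass as early as possible and release it as late as possible. Write $T=T^*+2\delta$ with $\delta>0$.

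\begin{proof}[Proof of Theorem \ref{th2}]
\textbf{Step 1: the rates.} The functions $t^0,t^1$ are upper semicontinuous, hence Borel. Letting $s\downarrow T^*$ and $s\uparrow0$ in \eqref{eq:balance} shows that $t^0(x)\leq T^*$ for $\mu^0$-a.e.\ $x$ and $t^1(y)\leq T^*$ for $\mu^1$-a.e.\ $y$. For such $x$ and $y$, the sets
\begin{align*}
I(x)&:=\{t\in(0,t^0(x)+\delta):\Phi_t(x)\in\omega\},\\
J(y)&:=\{t\in(T-t^1(y)-\delta,T):\Phi_{t-T}(y)\in\omega\}
\end{align*}
are nonempty open subsets of $(0,T)$. Define rates in $\omega$ by \eqref{eq:uniform}, extended by zero, so that $a(T)=b(T)=1$.

Let $t\in[0,T]$ and $s:=t-\delta$. Then $A_t=1$ holds $\mu^0$-a.e.\ on $\{t^0\leq s\}$, and $B_t=0$ on $\{t^1\leq T^*-s\}$. By \eqref{eq:balance},
\[
b(t)\leq1-\mu^1(\{t^1\leq T^*-s\})\leq\mu^0(\{t^0\leq s\})\leq a(t).
\]
If $\omega$ is bounded, Propositions \ref{prop:follow} and \ref{prop:curve} complete the proof.

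\textbf{Step 2: unbounded $\omega$.} We truncate the rates to the sets $\omega_n$ of Section \ref{sec:th1}, marking the associated quantities with the index $n$. Let $\alpha^n_t:=\alpha_t\,(\one_{\omega_n}\circ\Phi_t)$. By monotone convergence, $e_n:=1-a_n(T)\to0$. Since $a-a_n$ is nondecreasing, $a_n\geq a-e_n$.

By continuity of $b$, choose $\tau_n$ with $b(\tau_n)=e_n$. Let $\beta^n_t:=\beta_t\,(\one_{\omega_n}\circ\Phi_{t-T})$ for $t>\tau_n$, and $\beta_t^n:=0$ otherwise. Then
\[
b_n\leq\max(b-e_n,0)\leq a_n,
\]
and $b_n(T)\to1$, by monotone convergence and because $e_n\to0$.

Fix a probability density $\sigma\in C_c^\infty(\omega_1)$, and let $\rho^n$ be the $\omega_n$-curve \eqref{eq:curve} with rates $\alpha^n,\beta^n$. Both $\rho^n_T$ and $\mu^1$ dominate $B^n_T\mu^1$, so
\[
\|\rho^n_T-\mu^1\|_1\leq2(1-b_n(T))\to0.
\]
All the $\rho^n_T$ are supported in the compact set $\Phi_T(\supp\mu^0)\cup\supp\sigma\cup\supp\mu^1$, so $W_p(\rho^n_T,\mu^1)\to0$ by \eqref{eq:W}. Fix $n$ such that both distances are at most $\varepsilon/2$, and apply Proposition \ref{prop:follow} to $\rho^n$ and the bounded set $\omega_n$.
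\end{proof}

\begin{rmq}\label{rmq:compare}
Put $P_i(s):=\mu^i(\{t^i\leq s\})$. In \cite[Theorem 2]{DMR17}, a time $T^*$ is called admissible if $t^i\leq T^*$ on $\supp\mu^i$ for $i=0,1$, and if some smooth fields $u_k$ vanishing outside $\omega$ satisfy
\[
\lim_k\,(\Phi_s^{v+u_k}\#\mu^0)(\omega)+\lim_k\,(\Phi_{s-T^*}^{v+u_k}\#\mu^1)(\omega)\geq1.
\]
The range of $s$ is implicit there. Following the remark after that theorem, we read it as all $s\in[0,T^*]$. A controlled trajectory agrees with the free one until its entrance time, so the two limits are at most $P_0(s)$ and $P_1(T^*-s)$. This gives \eqref{eq:balance} on $[0,T^*]$, and the bounds on $t^0,t^1$ give it for the other $s$. Theorem \ref{th2} thus applies to every $T$ larger than the infimum of the admissible times, as asserted in \cite{DMR17}.

In \cite{DMR20}, the bound is $S:=\sup_{q\in[0,1]}\big(P_0^{-1}(q)+P_1^{-1}(1-q)\big)$, where $P_i^{-1}(q):=\inf\{t\geq0:P_i(t)\geq q\}$. If $P_0(s)<q\leq1$, then $P_0^{-1}(q)\geq s$. Hence $P_1^{-1}(1-q)\leq S-s$, and $P_1(S-s)\geq1-q$ by right continuity. Letting $q\downarrow P_0(s)$ gives \eqref{eq:balance} with $T^*=S$. The case $P_0(s)=1$ is trivial.
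\end{rmq}

\section{Example of an absorption and release schedule}\label{sec:ex}

Take the example of \cite{DMR17}: $d=1$, $v=1$, $\omega=(2,3)$, $\mu^0=\one_{[0,1]}$ and $\mu^1=\frac12\one_{[4,6]}$. On the supports, $t^0(x)=2-x$ and $t^1(y)=y-3$. Inequality \eqref{eq:balance} holds with $T^*=4$. Indeed, its second term equals $1$ for $s\leq1$, its first term equals $1$ for $s\geq2$, and in between the sum is $(s-1)+(3-s)/2\geq1$.

Let $T=4+2\delta$ with $0<\delta<1$. Along the curve \eqref{eq:curve}, the mass starting at $x$ is absorbed at rate $1/\delta$ while it crosses $(2,2+\delta)$. The mass bound for $y$ is released at rate $1/\delta$ while its trajectory crosses $(3-\delta,3)$. The system is approximately controllable at every time $T>4$, in agreement with \cite{DMR17}.

\section{Conclusion}

For compactly supported densities satisfying the geometrical condition, approximate controllability follows from the two formulas \eqref{eq:control} and \eqref{eq:curve}. The geometrical condition supplies the rates of absorption and release, and the connectedness of $\omega$ turns the resulting source into a flux. That flux comes from the Hahn--Banach theorem. The control is therefore less explicit than the cell-by-cell construction of \cite{DMR17,DMR19}, and the proof gives no bound on its size.

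\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BB} J.-D. Benamou, Y. Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, \emph{Numer. Math.} 84 (2000), 375--393.

\bibitem{DPL} R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989), 511--547.

\bibitem{DLi} M. Duprez, P. Lissy, Bilinear local controllability to the trajectories of the Fokker--Planck equation with a localized control, arXiv:1909.02831.

\bibitem{DMR17} M. Duprez, M. Morancey, F. Rossi, Controllability and optimal control of the transport equation with a localized vector field, arXiv:1702.07272.

\bibitem{DMR19} M. Duprez, M. Morancey, F. Rossi, Approximate and exact controllability of the continuity equation with a localized vector field, \emph{SIAM J. Control Optim.} 57 (2019), 1284--1311. Numbering as in arXiv:1710.09287.

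\bibitem{DMR20} M. Duprez, M. Morancey, F. Rossi, Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field, \emph{J. Differential Equations} 269 (2020), 82--124. Numbering as in arXiv:1810.06001.

\bibitem{Fr} K. O. Friedrichs, The identity of weak and strong extensions of differential operators, \emph{Trans. Amer. Math. Soc.} 55 (1944), 132--151.

\bibitem{KM} C. Kitsos, I. R. Manchester, Localized stabilization of transport PDEs by interior flux feedback, arXiv:2608.06249.

\bibitem{Moser} J. Moser, On the volume elements on a manifold, \emph{Trans. Amer. Math. Soc.} 120 (1965), 286--294.

\bibitem{PRT} B. Piccoli, F. Rossi, E. Tr\'elat, Control to flocking of the kinetic Cucker--Smale model, arXiv:1411.4687.

\bibitem{PR} N. Pogodaev, F. Rossi, Trajectory stabilization of nonlocal continuity equations by localized controls, arXiv:2403.02837.

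\bibitem{Pra} A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007), 1--13.

\bibitem{RZ} D. Ruiz-Balet, E. Zuazua, Control of neural transport for normalising flows, arXiv:2307.07817.

\bibitem{V} C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
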